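# How inexact can CoverBLIP be? Tolerance and search cost of cover tree matched-filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

CoverBLIP accelerates Magnetic Resonance Fingerprint (MRF) reconstruction by running $(1+\epsilon)$-approximate cover tree searches inside projected gradient iterations. Its recovery guarantee requires $\epsilon<1/R$, where $R$ measures the undersampling. We show how far this guarantee and the associated search cost can be improved.

Under a bi-Lipschitz embedding with $\beta<2\alpha$ and a suitable fixed step size, the unmodified search tolerates $\epsilon$ of order $R^{-1/2}$. An example matches the leading constant to within 8%, and exactly when $\beta=\alpha$.

We then prove a lower bound for every rule that decides when to stop the tree search. For regular $K$-dimensional dictionaries in an idealised echo planar acquisition, reaching a sufficiently small relative error $\tau$, no finer than the dictionary resolution, takes $\Omega\big(R^{K/4}\log(1/(\tau\sqrt R))\big)$ distance evaluations per voxel. The exponent $K/4$ is sharp. Under the embedding assumption and a $K$-dimensional packing bound, a fixed budget of $O(R^{K/4}+\ell)$ evaluations per search gives stable linear convergence, where $\ell$ is the tree depth. The lower bounds use synthetic dictionaries and no temporal compression.

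## 1 Introduction

MRF estimates tissue parameters from heavily undersampled k-space data by matching each voxel to a dictionary of simulated responses [4]. Iterating the matching step reduces aliasing [5], but requires a search of a large dictionary for every voxel in every iteration. Golbabaee, Chen, Wiaux and Davies [1] proposed CoverBLIP, which performs these searches approximately on a cover tree. They proved linear convergence and reported large computational savings.

Their theory leaves open how the savings depend on undersampling. Let $R=\|\mathcal A\|^2/\alpha$, where $\|\mathcal A\|$ is the spectral norm of the forward operator and $\alpha$ is its lower embedding constant. For a well-conditioned Cartesian acquisition, $R$ is approximately the undersampling factor. The guarantee of [1] needs $\epsilon<1/R$, whereas its experiments succeed with $\epsilon=0.4$ at 16-fold undersampling. For a $K$-dimensional dictionary, the usual bound on the search cost at $\epsilon\approx1/R$ grows like $R^K$.

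We analyse the tree search and the gradient iteration together. Our upper bounds assume $\beta<2\alpha$ and a step size in $(1/(2\alpha),1/\beta]$. Our lower bounds use the echo planar test problem of Section 3.2.

* **Tolerance.** The largest $\epsilon$ that guarantees recovery has order $R^{-1/2}$ (Theorems 5.1 and 5.2).
* **Search cost.** On regular $K$-dimensional dictionaries, accurate recovery with the standard step size costs at least order $R^{K/4}$ evaluations per voxel per halving of the error, on average. This holds for every cover tree and every stopping rule, despite warm starts (Theorem 6.1). Stopping after a fixed number of evaluations attains this exponent (Theorem 6.2).
* **Source of the cost.** The factor $R^{K/4}$ is caused by branch-and-bound pruning. Scanning precomputed neighbour lists instead removes the dependence on $R$ (Proposition 6.5).

Section 2 discusses earlier work. Sections 3 and 4 specify the model and the algorithm. Sections 5 and 6 state the results, and Section 7 concludes. The proofs are in the supplementary materials.

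## 2 Related works

Blumensath [6] analysed projected gradient iterations under a bi-Lipschitz embedding. Golbabaee and Davies [2] relaxed the embedding condition to $\beta<2\alpha$ and allowed inexact projections. The guarantees in [1, 3] build on their theorem, and our proofs use the majorisation argument of these papers.

The closest precursor of Section 5 is [2, Remark 6]. It suggests the scaling $\epsilon=O(R^{-1/2})$, and is followed by a planar example in which a specially designed oracle diverges at that order. However, the theorem proved there assumes $2\epsilon+\epsilon^2<1/R$. For an arbitrary approximate oracle the order $1/R$ is unavoidable (Remark 5.4), for the reason identified by Hegde, Indyk and Schmidt [7, Section 3]. Our improvement therefore has to use a property of the search beyond its approximation ratio.

The paper [2] also treats additive projection errors that decay on a schedule, and these need no condition on $R$. Theorem 6.1 applies to every such schedule that is implemented by truncating the tree search. Cline et al. [10] use a fixed number of KD-tree checks per iteration, a practice for which [1] notes the absence of a guarantee. Theorem 6.2 gives a guarantee for its cover tree counterpart.

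Net-based search and its packing analysis come from [8, 9]; see [12, 13] for later data structures. These works bound the cost of one query at a prescribed accuracy. Our lower bound concerns a whole reconstruction, in which accuracies are chosen freely and earlier answers determine later queries. Its single-search ingredient is a form of the cluster effect in global optimisation [14]: first-order bounds prune poorly near a quadratic minimum. The neighbour lists in Section 6.3 follow [9], and the property we need from them is the shortcut reachability of Indyk and Xu [11].

## 3 MRF imaging model

### 3.1 Dictionary model and embedding

Throughout, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian inner product, $t_+=\max(t,0)$, and $B(y,r)$ is a closed ball. A dictionary $D\subset\mathbb C^L$ is a finite set of at least two unit vectors, called atoms. An image has $n$ voxels and belongs to
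$$\mathcal C=\{X\in\mathbb C^{n\times L}:\ \text{each row } X_v \text{ equals }\gamma q\text{ for some }\gamma\ge0,\ q\in D\}.$$
The true image $X^\star\in\mathcal C$ has rows $X^\star_v=\gamma_vx_v$. We observe $Y=\mathcal AX^\star+\xi$, where $\mathcal A$ is linear, and write $w=\|\xi\|$.

As in [1], we assume that $\mathcal A$ is bi-Lipschitz on $\mathcal C$ with constants $\alpha\le\beta$. We rescale so that $\alpha=1$. Our standing assumptions on the operator and the step size $\mu$ are
$$\|X-X'\|^2\le\|\mathcal A(X-X')\|^2\le\beta\|X-X'\|^2\quad(X,X'\in\mathcal C),\qquad \tfrac12<\mu\le\tfrac1\beta .\tag{3.1}$$
In this normalisation $R=\|\mathcal A\|^2\ge1$.

### 3.2 An echo planar test problem

Our lower bounds use the shifted sampling pattern of the phantom experiment in [1], written in one spatial dimension. Let $R\ge2$ be an integer dividing $n$ and $L$. In frame $t$, the operator $\mathcal A$ takes the unitary Fourier transform, keeps the frequencies congruent to $t$ modulo $R$, and multiplies by $\sqrt R$. The standard step size of [1], equal to the undersampling factor, becomes $\mu=1$.

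Voxels whose indices agree modulo $n/R$ form an *aliasing class* of size $R$. Let $V\subset\mathbb C^L$ be the space of sequences that are constant on each of the $L/R$ consecutive blocks of $R$ frames.

**Lemma 3.1.** *We have $\|\mathcal A\|^2=R$. If every row of $E$ lies in $V$, then $\|\mathcal AE\|=\|E\|$ and*
$$(\mathcal A^H\mathcal AE)_v=E_v+N_v,\qquad N_v\perp V,\qquad\|N_v\|^2=\sum_{u}\|E_u\|^2,$$
*where $u$ ranges over the other $R-1$ voxels in the class of $v$.*

The *test problem* consists of this operator, a dictionary $D\subset V$, and noiseless data from a constant image, $X^\star_v=x\in D$ for all $v$. It has the best possible embedding, $\beta=1$. Every dictionary has an isometric copy in such a space $V$: repeat each entry $R$ times and divide by $\sqrt R$.

## 4 MRF reconstruction with tree searches

### 4.1 Cover trees

We use the definitions of [1]. A cover tree has levels $S_0\subset\dots\subset S_\ell=D$, where $S_0$ contains only the root. Let $\sigma$ be the largest distance from the root to an atom, and put $s_i=\sigma2^{1-i}$. Two conditions hold:

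* each node of $S_{i+1}$ has a parent in $S_i$ within distance $s_i/2$;
* distinct nodes of $S_i$ are more than $s_i/2$ apart.

Thus every atom is within $s_i$ of its level-$i$ ancestor, and $s_0\ge\operatorname{diam}D$. For a node $q$ at level $i$, $\operatorname{maxdist}(q)$ is any number between its largest distance to a descendant and $s_i$.

**The search.** Given a query $p$ and a warm start $q_c\in D$, set $d=\|p-q_c\|$ and $Q_0=S_0$. For $i=0,\dots,\ell-1$:

1. Evaluate the distances from $p$ to the children of the nodes in $Q_i$. Keep $q_c$ equal to the nearest atom seen, and $d=\|p-q_c\|$.
2. Let $Q_{i+1}$ consist of those children $q$ with $\|p-q\|\le d+\operatorname{maxdist}(q)$.

The search *completes level $i$* when $Q_i$ has been formed. A *stopping rule* may end it at any moment, and the current $q_c$ is returned. The *cost* is the number of atoms whose distance to $p$ was evaluated.

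The rule in [1], which we call the *$\epsilon$-rule*, stops on completing a level $i$ with
$$s_i\le\eta d,\qquad \eta:=\frac{\epsilon}{1+\epsilon}.\tag{4.1}$$

### 4.2 CoverBLIP algorithm

Start with $X^0=0$ and with every $q_v^0$ equal to the root. At iteration $k$, form
$$Z^k=X^k-\mu\mathcal A^H(\mathcal AX^k-Y).$$
For each voxel, run the search with query $Z^k_v/\|Z^k_v\|$ and warm start $q_v^k$. Call its output $q^{k+1}_v$, and set
$$X^{k+1}_v=\langle Z^k_v,q_v^{k+1}\rangle_+\,q_v^{k+1}.$$
If $Z^k_v=0$, keep the previous atom and set $X_v^{k+1}=0$.

## 5 Convergence of CoverBLIP

For $\theta\ge0$ define
$$\rho(\theta)=\sqrt{\beta\theta^2+(\mu^{-1}-1)(1+\theta)^2}.$$

**Theorem 5.1.** *Assume (3.1), use the $\epsilon$-rule, and put $\theta=\eta\sqrt{\mu^2R+4}$. If $\rho=\rho(\theta)<1$, then for every dictionary and every cover tree,*
$$\|X^k-X^\star\|\le\rho^k(\|Y\|+w)+\frac{2w}{1-\rho}.\tag{5.1}$$
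*The condition $\rho<1$ holds whenever*
$$\eta\le0.92\,\frac{2\mu-1}{\sqrt{\mu^2R+4}}.$$
*For $\beta=\mu=1$, it holds whenever $\eta<(R+4)^{-1/2}$.*

The converse uses the actual tree search and the usual zero initialisation.

**Theorem 5.2.** *Let $R\ge2$ be an integer, let $\frac12<\mu\le1$, and suppose that*
$$\eta>\frac{2\mu-1}{\mu\sqrt R}.$$
*There are a test problem and a cover tree for which CoverBLIP with the $\epsilon$-rule selects the same wrong atom in every voxel at every iteration. In particular, $\inf_k\|X^k-X^\star\|>0$.*

The example satisfies (3.1) for every $\beta\in[1,1/\mu]$. By Theorem 5.1, exact searches recover its true image.

**Remark 5.3.** For $\beta=\mu=1$, the worst-case critical value of $\epsilon$ lies between
$$\frac1{\sqrt{R+4}-1}\qquad\text{and}\qquad\frac1{\sqrt R-1}.$$
At $R=16$ these are approximately $0.288$ and $0.333$, whereas the condition stated in [1] needs $\epsilon<0.06$. The experiments of [1] need not be isometric or worst-case, but their choice $\epsilon=0.4$ is of this size.

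**Remark 5.4.** Theorem 5.1 is false for general $(1+\epsilon)$-approximate searches. If $\mu=1$ and $(1+\epsilon)^2>R/(R-1)$, there is a two-atom test problem on which the wrong atom is always a valid approximate answer (Section A.4). This happens already at $\epsilon\approx1/(2R)$. The cover tree does better because its answer is at least as close to the query as some atom near the true one.

## 6 Search complexity of CoverBLIP

One might try to lower the cost by varying $\epsilon$ across voxels and iterations, or by using another stopping criterion. We now bound what any such choice can achieve. Throughout, $K\ge1$ and $\Lambda\ge1$.

### 6.1 A lower bound for every stopping rule

Call $D$ *$(K,\Lambda)$-regular down to resolution $h$* if some probability measure $\nu$ on $D$ satisfies
$$\Lambda^{-1}r^K\le\nu(B(y,r))\le\Lambda r^K\qquad(y\in D,\ h\le r\le1).\tag{6.1}$$
Maximal $h$-separated subsets of a fixed compact smooth $K$-dimensional manifold have this property, with $\nu$ uniform and $\Lambda$ independent of $h$.

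A *spherical dictionary* is such a subset of the unit sphere of a real $(K+1)$-dimensional subspace. By comparing volumes of caps, it satisfies (6.1) for every $y$ on that sphere, with $\Lambda$ depending only on $K$. We use this $\Lambda$ for spherical dictionaries.

**Theorem 6.1.** *There is $c=c(K,\Lambda)>0$ with the following property. Let $D\subset V$ satisfy (6.1), fix any cover tree for $D$, and let $h\le\tau\le c/\sqrt R$. There is an atom $x\in D$ such that, on the test problem with true atom $x$, every run of CoverBLIP with $\mu=1$ that reaches $\|X^k-X^\star\|\le\tau\|X^\star\|$ has total search cost at least*
$$c\,n\,R^{K/4}\log\frac1{\tau\sqrt R}.$$
*The stopping moments may be chosen separately for each voxel and iteration, even with knowledge of $x$. For spherical dictionaries, the same bound holds with arbitrary, adaptively chosen step sizes $\mu_k\in[\frac12,1]$.*

The exponent arises from two square roots. When voxels have error about $s$, aliasing moves a query a distance about $\sqrt R\,s$ away from the dictionary. The triangle inequality then fails to prune at scale $s$ within a radius of about $(\sqrt R\,s\cdot s)^{1/2}=R^{1/4}s$.

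### 6.2 A fixed budget attains the exponent

For upper bounds we assume the following packing property.

**(P)** If a subset of $D$ has pairwise distances greater than $s$ and lies in a ball of radius $r\ge s$ centred at an atom, then it has at most $\Lambda(r/s)^K$ elements.

This holds for the manifold dictionaries above. It also holds, with $\Lambda=2^{O(K)}$, for every dictionary of doubling dimension at most $K$.

**Theorem 6.2.** *Assume (3.1) and (P), and choose $\theta\in(0,1)$ with $\rho(\theta)<1$. There is $C=C(K,\Lambda)$ with the following property. Let each search run until it finishes or has made $M$ evaluations, where*
$$M\ge C\big(\ell+\theta^{-K}R^{K/4}\big).$$
*Then (5.1) holds with $\rho=\rho(\theta)$.*

The theorem applies to any operator satisfying (3.1), including multi-coil and non-Cartesian ones. No individual search has to certify an approximation ratio.

**Remark 6.3.** Fix $K$, $\Lambda$ and $\mu$. Without noise, Theorem 6.2 reaches relative error $\tau$ at cost $O\big(n(R^{K/4}+\ell)\log(1/\tau)\big)$. Consider a dictionary satisfying (P) in the setting of Theorem 6.1, with $R$ large, $h\le\tau\le1/R$ and $\ell=O(R^{K/4})$. The worst-case cost of the best stopping rule is then
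$$\Theta\big(nR^{K/4}\log(1/\tau)\big).$$

**Remark 6.4.** A spherical dictionary has $|D|\asymp h^{-K}$. Taking $\tau=h$ and $R=\lfloor(c/h)^2\rfloor$ gives a lower bound of order $\sqrt{|D|}$ per voxel. Hence the logarithmic dependence on dictionary size cannot hold uniformly in the undersampling factor, even under an exact isometry.

### 6.3 Matched-filtering without branch-and-bound

For $0<\theta<1$, precompute the lists
$$\mathcal N(q)=\bigcup_{i=1}^{\ell}\{u\in S_i:\ \|u-q\|\le5s_i/\theta\}.$$

**Proposition 6.5.** *Assume (3.1), (P) and $\rho(\theta)<1$. Replace the search by choosing the atom of $\mathcal N(q_v^k)$ nearest to the query. Then (5.1) holds with $\rho=\rho(\theta)$, and each search costs at most $\Lambda(10/\theta)^K\ell$ evaluations.*

This bound does not involve $R$. The method stores one list per atom, and is not a stopping rule for the search of Section 4.1.

## 7 Conclusions and future directions

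Under (3.1), cover tree searches tolerate approximation levels of order $R^{-1/2}$, and no larger order is possible in the worst case. On $K$-dimensional dictionaries, the best worst-case exponent of $R$ that a stopping rule can achieve is $K/4$. A fixed budget attains it.

The lower bounds have two limitations. Their dictionaries are not claimed to be Bloch responses of a particular excitation sequence. They also concern reconstruction without temporal compression, since projecting onto $V$ would remove the aliasing in the test problem. It remains open to prove the same bounds for physical dictionaries that resist compression, and to close the 8% gap in the tolerance constant when $\beta>\alpha$.

# Supplementary materials

## A Proofs of the convergence results

### A.1 Proof of Lemma 3.1

The operator $\mathcal A^H\mathcal A$ is $R$ times a nonzero orthogonal projection, so $\|\mathcal A\|^2=R$. Put $\omega=e^{2\pi\mathrm i/R}$. Summing over the sampled frequencies gives
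$$(\mathcal A^H\mathcal AE)_{v,t}=\sum_{j=0}^{R-1}\omega^{-jt}E_{v+jn/R,\,t},$$
with voxel indices taken modulo $n$.

The sequences $(\omega^{-jt})_t$, for $0\le j<R$, are orthogonal on each block of $R$ frames. Multiplication by them therefore maps $V$ isometrically onto $R$ mutually orthogonal subspaces, the first being $V$. This proves the decomposition. Taking its inner product with $E$ gives $\|\mathcal AE\|^2=\|E\|^2$. ∎

### A.2 Three lemmas

For a unit vector $q$, the nearest point to $z$ on the ray $\mathbb R_+q$ is $\langle z,q\rangle_+q$. Its squared distance from $z$ is $\|z\|^2-\langle z,q\rangle_+^2$. So if one atom is at least as close to $z/\|z\|$ as another, its ray is at least as close to $z$. We call this *ray monotonicity*.

For unit vectors $x,q$ we also have
$$\operatorname{dist}(x,\mathbb R_+q)\ge\tfrac12\|x-q\|.\tag{A.1}$$
Indeed, if their angle is $\varphi$, the right side is $\sin(\varphi/2)$. The left side is $\sin\varphi$ for $\varphi\le\pi/2$, and $1$ otherwise.

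**Lemma A.1.** *Suppose a search has completed level $i$. For every $x\in D$ there is $u\in D$ with*
$$\|u-x\|\le s_i,\qquad\|p-q_c\|\le\|p-u\|.$$
*If $i=\ell$, one can take $u=x$.*

*Proof.* For $i=0$, take $u=q_c$. For $i\ge1$, take $u$ to be the level-$i$ ancestor of $x$ if it was evaluated. Otherwise an earlier ancestor $q$ was discarded. At that moment,
$$\|p-x\|\ge\|p-q\|-\operatorname{maxdist}(q)>d.$$
Since $d$ never increases, $u=x$ works. ∎

Write $g_k=\|Y-\mathcal AX^k\|+w$. By (3.1),
$$\|X^k-X^\star\|\le g_k.\tag{A.2}$$

**Lemma A.2.** *Assume (3.1). Let $X'\in\mathcal C$ satisfy $\|X^{k+1}-Z^k\|\le\|X'-Z^k\|$.*

1. *If $X'=X^k$, then $g_{k+1}\le g_k$.*
2. *If $\|X'-X^\star\|\le\theta g_k$, then $g_{k+1}\le\rho(\theta)g_k+2w$.*

*If part 2 applies at every iteration and $\rho(\theta)<1$, then (5.1) holds.*

*Proof.* Up to a constant independent of $X$, the quantity $\mu^{-1}\|X-Z^k\|^2$ equals
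$$\|Y-\mathcal AX\|^2+\Big[\mu^{-1}\|X-X^k\|^2-\|\mathcal A(X-X^k)\|^2\Big].$$
For $X\in\mathcal C$, the bracket lies between $0$ and $(\mu^{-1}-1)\|X-X^k\|^2$. Comparing $X^{k+1}$ with $X'$ gives
$$\|Y-\mathcal AX^{k+1}\|^2\le\|Y-\mathcal AX'\|^2+(\mu^{-1}-1)\|X'-X^k\|^2.$$
This proves part 1. In part 2, by (3.1) and (A.2), the right side is at most
$$(w+\sqrt\beta\,\theta g_k)^2+(\mu^{-1}-1)(1+\theta)^2g_k^2\le\big(w+\rho(\theta)g_k\big)^2.$$
This proves the recursion. Iterating it from $g_0=\|Y\|+w$ and using (A.2) gives (5.1). ∎

The next lemma accounts for the normalisation of the queries.

**Lemma A.3.** *Let $z\neq0$, let $q,x$ be unit vectors, and let $\gamma\ge0$. Put $d=\big\|z/\|z\|-q\big\|$ and $z^+=\langle z,q\rangle_+q$. Then*
$$\gamma^2d^2\le\|z-z^+\|^2+4\|z^+-\gamma x\|^2.$$

*Proof.* Put $t=\langle z,q\rangle/\|z\|$ and $a=\big|\gamma-\|z^+\|\big|\le\|z^+-\gamma x\|$. If $t\le0$, then $a=\gamma$, and the claim follows from $d\le2$.

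If $t>0$, then $d^2=2(1-t)$ and
$$\|z^+\|\,d=\sqrt{\frac{2t^2}{1+t}}\;\|z-z^+\|.$$
Since $\gamma d\le\|z^+\|d+(2a)(d/2)$, the Cauchy–Schwarz inequality gives
$$\gamma^2d^2\le\Big(\frac{2t^2}{1+t}+\frac{1-t}2\Big)\big(\|z-z^+\|^2+4a^2\big).$$
The first factor is at most $t+(1-t)/2\le1$. ∎

### A.3 Proof of Theorem 5.1

Fix $k$. The warm starts and ray monotonicity give
$$\|X^{k+1}-Z^k\|\le\|X^k-Z^k\|\le\mu\sqrt R\,g_k.$$
By Lemma A.2(1) and (A.2), we also have $\|X^{k+1}-X^\star\|\le g_k$.

Let $d_v$ be the final distance in the search for voxel $v$. That search either completed level $\ell$ or stopped by (4.1). Lemma A.1 therefore supplies an atom $u_v$, no closer to the query than $q^{k+1}_v$, with $\|u_v-x_v\|\le\eta d_v$. If $Z^k_v=0$, take $u_v=x_v$ and $d_v=0$.

Set $X'_v=\gamma_vu_v$. Ray monotonicity gives $\|X^{k+1}-Z^k\|\le\|X'-Z^k\|$. By Lemma A.3,
$$\|X'-X^\star\|^2\le\eta^2\sum_v\gamma_v^2d_v^2\le\eta^2\big(\|Z^k-X^{k+1}\|^2+4\|X^{k+1}-X^\star\|^2\big)\le\theta^2g_k^2.$$
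Lemma A.2 now gives (5.1).

It remains to check the sufficient conditions. If $\beta=\mu=1$, then $\rho(\theta)=\theta$. In general put $t=2\mu-1\in(0,1]$. Since $\mu\beta\le1$,
$$\mu\big(\rho(\theta)^2-1\big)\le(1+\theta)(\theta-t)+\tfrac12(1-t)\theta^2.$$
At $\theta=0.92t$, the right side equals $-t(0.08-0.3496t+0.4232t^2)$. The quadratic has negative discriminant, so this value is negative. As $\rho$ is increasing, $\rho(\theta)<1$ for all $\theta\le0.92t$. ∎

### A.4 Queries in the test problem

Consider the test problem with steps $\mu_k\in[\frac12,1]$. By Lemma 3.1,
$$Z^k_v=W+\mu_kN,\qquad W=(1-\mu_k)X^k_v+\mu_kx,\qquad N\perp V,\qquad\|N\|^2=\sum_u\|x-X^k_u\|^2.\tag{A.3}$$
The sum is over the other voxels in the class of $v$. Since $\|X_v^{k+1}\|\le\|W\|$, induction gives $\|W\|\le1$.

Write $W=\|W\|y$, where $y\in V$ is a unit vector. If $\mu_k=1$, then $y=x$. For a spherical dictionary, $y$ can always be taken on the sphere.

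Let $p$ be the query and put $\delta=\|p-y\|$. For every $q\in D$,
$$\|p-q\|^2=\delta^2+\frac{\|W\|}{\|Z_v^k\|}\|q-y\|^2,$$
and hence
$$\delta^2\le\|p-q\|^2\le\delta^2+\|q-y\|^2.\tag{A.4}$$
Moreover,
$$\delta\ge\operatorname{dist}(p,V)\ge\frac{\mu_k\|N\|}{\sqrt{1+\mu_k^2\|N\|^2}}\ge\tfrac13\min(\|N\|,1).\tag{A.5}$$

To verify Remark 5.4, take $\mu=1$ and two atoms $a,x\in V$ at a small angle $h$. While all voxels lie on the ray of $a$, we have $\|N\|\ge\sqrt{R-1}\sin h$. By (A.4) and (A.5),
$$\frac{\|p-a\|^2}{\|p-x\|^2}\le1+h^2+\frac{h^2}{(R-1)\sin^2h}.$$
The right side tends to $R/(R-1)$ as $h\to0$. So for small $h$, the atom $a$ is a valid answer at every iteration.

### A.5 Proof of Theorem 5.2

**Parameters.** Choose $b$ with
$$2\mu-1<b<\min(2,\eta\mu\sqrt R).$$
Choose an integer $J\ge1$ with $t:=b(1-2^{-J})>2\mu-1$, and an integer $i$ with $2^{i-1}b\ge3$. Choose $\lambda\in(0,1)$ with $\mu/(1-\lambda)<(1+t)/2$. Finally, let $h>0$ be sufficiently small, and put $\sigma=2^{i-1}bh$. Then $s_i=bh$.

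**Dictionary.** Take $L=2R$ and orthonormal vectors $e_1,e_2\in V$. Write $e(\varphi)=e_1\cos\varphi+e_2\sin\varphi$. The atoms are:

* the root $a=e(0)$;
* an atom $z$ at a negative angle, with $\|z-a\|=\sigma$;
* the chain $u_l=e\big(h(1+t-b+b2^{-l})\big)$, for $0\le l\le J$.

Thus $u_0=e((1+t)h)$. The true atom is $x=u_J=e(h)$.

**Tree.** We use the fact that a chord is at most its angle and more than half of it. Since $b/2\le t<b<2$,
$$s_i/2<\|u_0-a\|<3h\le\sigma=s_1.$$
So $\sigma$ is the largest distance from the root, and some $j\in\{1,\dots,i\}$ satisfies $s_j/2<\|u_0-a\|\le s_j$.

Insert $z$ at level $1$ and $u_0$ at level $j$, both with parent $a$. For $l\ge1$, insert $u_l$ at level $i+l$ with parent $u_{l-1}$. Nodes already present are their own parents.

The covering condition holds for $z$ and $u_0$ by construction. It holds for $u_l$ because the angle to its parent is $s_{i+l}=s_{i+l-1}/2$. Separation holds up to level $i$ by the choice of $j$, and because $z$ is at distance at least $\sigma$ from every other atom. At level $i+l$, all pairwise angles are at least $s_{i+l}$, so separation holds there too. This is therefore a cover tree, and $S_i=\{a,z,u_0\}$.

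**Iterations.** Suppose every voxel equals $\gamma a$, with $0\le\gamma\le1$, and has warm start $a$. This is true initially. We show that every search returns $a$. The new coefficient is then
$$\gamma'=(1-\mu)\gamma+\mu\cos h\in(0,1],$$
so the hypothesis persists.

Let $\psi<\pi/2$ be the angle between the query $p$ and $a$, so that $\|p-a\|=2\sin(\psi/2)$. By (A.3),
$$\tan\psi=\frac{\mu}{\gamma'}\sqrt{\sin^2h+(R-1)\|x-\gamma a\|^2}.$$
Also, $\|x-\gamma a\|\ge\max(1-\gamma,\sin h)$.

*Case $\gamma\le1-\lambda$.* Here $\tan\psi\ge\mu\lambda$, whereas $s_0=O(h)$. For small $h$, rule (4.1) stops the search at level $0$, and it returns $a$.

*Case $\gamma>1-\lambda$.* For small $h$ we have $\gamma'\ge1-\lambda$. The vector $W$ then has a nonnegative angle, which is at most
$$\frac{\mu\sin h}{\gamma'}\le\frac{\mu h}{1-\lambda}<\frac{(1+t)h}2.$$
Thus $a$ is strictly closer to $p$ than both $u_0$ and $z$. It remains the best atom through level $i$.

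Furthermore, $\tan\psi\ge\mu\sqrt R\sin h$. Uniformly in $\gamma$, as $h\to0$,
$$\eta\|p-a\|\ge(1-o(1))\,\eta\mu\sqrt R\,h>bh=s_i.$$
The search therefore stops by level $i$ and returns $a$.

It follows that $\|X^k-X^\star\|\ge\sqrt n\sin h$ for every $k$. ∎

## B Proofs of the complexity results

### B.1 The cost of one search

**Lemma B.1.** *In either setting of Theorem 6.1, let a search complete a level $i\ge1$ with $s_i\ge h$. With $\delta$ as in Section A.4, its cost is at least*
$$\Lambda^{-2}\Big(\frac{\delta}{4s_i}\Big)^{K/2}.$$

*Proof.* Every search costs at least one, so assume $s_i\le\delta/4$. Put $r=\sqrt{\delta s_i}$. Then $h\le s_i\le r\le\delta/2\le1$.

We claim that every atom $z\in B(y,r)$ is within $s_i$ of an evaluated atom. This is clear if its level-$i$ ancestor was evaluated. Otherwise some ancestor $q$ was evaluated and discarded. Put $m=\|q-z\|\le\operatorname{maxdist}(q)$. By (A.4), $d\ge\delta$ throughout the search, so
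$$(\delta+m)^2<\|p-q\|^2\le\delta^2+(r+m)^2.$$
Hence $2m(\delta-r)<r^2$. This gives $m<r^2/\delta=s_i$ and proves the claim.

In both settings, (6.1) holds at the centre $y$. Thus $B(y,r)$ has mass at least $\Lambda^{-1}r^K$. A ball of radius $s_i$ around an evaluated atom has mass at most $\Lambda s_i^K$. At least $\Lambda^{-2}(r/s_i)^K=\Lambda^{-2}(\delta/s_i)^{K/2}$ atoms were therefore evaluated. ∎

### B.2 Proof of Theorem 6.1

Put $c_1=\frac14(2\Lambda^2)^{-1/K}$, and assume $\tau\sqrt R\le c_1^4/64$. Set $S_i=D$ for $i>\ell$; the separation property still holds. Define
$$I=\{i\ge0:\ 4\tau/c_1\le s_i\le c_1/\sqrt R\}.$$
A ball of radius $c_1$ around an atom has mass less than one, so $s_0\ge\operatorname{diam}D>c_1$. Thus every level in $I$ is positive, and
$$|I|\ge\log_2\frac{c_1^2}{8\tau\sqrt R}\ge\frac12\log_2\frac1{\tau\sqrt R}.\tag{B.1}$$

**Step 1: choosing the true atom.** Let $i\in I$. The balls of radius $s_i/4$ around the nodes of $S_i$ are disjoint, so $|S_i|\le\Lambda(4/s_i)^K$. The atoms within $c_1s_i$ of $S_i$ therefore have total mass at most $\Lambda^2(4c_1)^K=1/2$. All radii used here lie in $[h,1]$.

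By averaging over $\nu$, some atom $x$ satisfies
$$\operatorname{dist}(x,S_i)>c_1s_i$$
for at least $|I|/2$ levels $i\in I$. Call these levels *good*, and take $x$ as the true atom. This choice does not depend on the run.

**Step 2: most voxels must complete each good level.** Fix a good level $i$. Until one of its searches completes level $i$, a voxel can only hold an atom of $S_i$. By (A.1), its error during this time exceeds
$$c_1s_i/2\ge2\tau.$$
The final squared error of the image is at most $\tau^2n$. So at most $n/4$ voxels never complete level $i$.

**Step 3: many do so while aliasing is strong.** In each aliasing class, order the voxels by the iteration in which they first complete level $i$. Break ties arbitrarily, and put those that never complete it last. Call a voxel *early for $i$* if it completes level $i$ and is among the first $\lceil R/2\rceil$ in its class. By Step 2, at least $n/4$ voxels are early.

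Consider the iteration in which an early voxel first completes level $i$. At its start, the last $\lfloor R/2\rfloor\ge R/3$ voxels in the class have not completed that level. By (A.3) and Step 2,
$$\|N\|\ge\sqrt{R/3}\;c_1s_i/2\ge c_1\sqrt R\,s_i/4.$$
The last quantity is at most one. By (A.5), this search has
$$\delta\ge c_1\sqrt R\,s_i/12.\tag{B.2}$$

**Step 4: adding the costs.** For each good level $i$ and each voxel $v$ that is early for $i$, assign the pair $(v,i)$ to the search in which $v$ first completes level $i$. There are at least $n|I|/8$ pairs.

Suppose one search receives $m\ge1$ pairs, with levels $i_1<\dots<i_m$. Then $s_{i_1}\ge2^{m-1}s_{i_m}$. Apply (B.2) at level $i_1$ and Lemma B.1 at level $i_m$. The search costs at least
$$\Lambda^{-2}\Big(\frac{c_1\sqrt R\,2^{m-1}}{48}\Big)^{K/2}\ge\frac m2\,\Lambda^{-2}\Big(\frac{c_1}{48}\Big)^{K/2}R^{K/4}.$$
Here we used $K\ge1$ and $2^{(m-1)/2}\ge m/2$. Summing over searches and using (B.1) proves the theorem. ∎

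### B.3 Proof of Theorem 6.2

We assign each voxel a target resolution. We first show that these resolutions suffice for convergence, and then that the budget reaches them. The algorithm does not need to know them.

**Step 1: target resolutions.** Fix $k$ and put $G=Z^k-X^\star$. Define
$$r_v=\|G_v\|,\qquad a_v=\max_{q\in D\setminus\{x_v\}}\frac{\langle G_v,q-x_v\rangle_+}{\|q-x_v\|}.$$
By (A.2), $\|G\|\le g_k+\mu\sqrt R\,g_k\le2\sqrt R\,g_k$.

The numbers $a_v$ satisfy a bound without the factor $\sqrt R$. For $U\in\mathcal C-\mathcal C$,
$$\langle G,U\rangle=\langle X^k-X^\star,U\rangle+\mu\langle Y-\mathcal AX^k,\mathcal AU\rangle\le(1+\mu\sqrt\beta)g_k\|U\|\le2g_k\|U\|.$$
Take $U_v=a_v(q-x_v)/\|q-x_v\|$, where $q$ attains the maximum for voxel $v$. Because $\mathcal C$ is a product of cones, $U\in\mathcal C-\mathcal C$. Since $\langle G,U\rangle=\|U\|^2=\sum_va_v^2$, we obtain $\sum_va_v^2\le4g_k^2$.

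Consequently, the numbers
$$b_v=\frac\theta4\Big(a_v+\frac{r_v}{\sqrt R}\Big)$$
satisfy $\sum_vb_v^2\le\theta^2g_k^2$. Let $i_v$ be the first level with $\gamma_vs_{i_v}\le b_v$, or $\ell$ if there is none.

Suppose each search completes its level $i_v$. Lemma A.1 gives atoms $u_v$, no closer to the queries than the returned atoms, with $\gamma_v\|u_v-x_v\|\le b_v$. If $Z_v^k=0$, take $u_v=x_v$. By ray monotonicity, the image with rows $X'_v=\gamma_vu_v$ satisfies the hypotheses of Lemma A.2(2). So (5.1) follows, and it remains to bound the cost of completing level $i_v$.

**Step 2: locating the candidates.** Drop the voxel index, and write $Z=Z^k_v$, $i=i_v$ and $\delta=\|p-x\|$. Fix $1\le j<i$, and put $s=s_j\le2$ and $\kappa_j=2^{j+1-i}\le1$. Since $\gamma s_{i-1}>b$, we have $\gamma>0$ and
$$a\le4\kappa_j\gamma s/\theta,\qquad r\le4\kappa_j\sqrt R\,\gamma s/\theta.\tag{B.3}$$

When $Q_j$ is formed, Lemma A.1 gives $d\le\delta+s$. Every $q\in Q_j$ therefore satisfies $\|p-q\|\le\delta+2s$. Squaring gives
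$$\langle Z,x-q\rangle\le2s\|Z\|\delta+2s^2\|Z\|.$$
We have $\big|\|Z\|-\gamma\big|\le r$, and so $\|Z\|\delta=\big\|Z-\|Z\|x\big\|\le2r$. As $s\le2$, the right side above is at most $8rs+2\gamma s^2$.

By the definition of $a$, the left side is at least $\frac\gamma2\|q-x\|^2-a\|q-x\|$. Put $T=\|q-x\|/s$. Dividing by $\gamma s^2/2$ and using (B.3),
$$T^2\le\frac{8\kappa_j}\theta T+\frac{64\kappa_j\sqrt R}\theta+4.$$
It follows that
$$T\le\frac{8\kappa_j}\theta+8\sqrt{\frac{\kappa_j}\theta}\,R^{1/4}+2\le2+\frac{16\sqrt{\kappa_j}\,R^{1/4}}\theta.$$

**Step 3: counting.** The nodes of $Q_j$ are more than $s/2$ apart. By (P),
$$|Q_j|\le\Lambda\big(4+32\sqrt{\kappa_j}\,R^{1/4}/\theta\big)^K.$$
Also by (P), each node has at most $\Lambda2^K$ children. Completing level $i$ therefore costs at most
$$1+\Lambda2^K\sum_{j=0}^{i-1}|Q_j|\le C(K,\Lambda)\big(\ell+\theta^{-K}R^{K/4}\big),$$
because $|Q_0|=1$ and $\sum_{j<i}\kappa_j^{K/2}$ is a bounded geometric sum. ∎

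### B.4 Proof of Proposition 6.5

By (P), each level contributes at most $\Lambda(10/\theta)^K$ atoms to a list. This gives the cost bound.

We claim that, for all $q,x\in D$, some $u\in\mathcal N(q)$ satisfies $\|u-x\|\le\frac\theta2\|q-x\|$. If $q=x$, take $u=q$. Otherwise let $i$ be the first level with $s_i\le\frac\theta2\|q-x\|$, or $\ell$ if there is none. Then $i\ge1$ and $\|q-x\|<4s_i/\theta$.

Let $u$ be the level-$i$ ancestor of $x$, which is $x$ itself if $i=\ell$. It is close enough to $x$ by the choice of $i$. It belongs to $\mathcal N(q)$ because $\|u-q\|\le s_i+4s_i/\theta\le5s_i/\theta$. This proves the claim.

Apply the claim with $q=q^k_v$ and $x=x_v$, and set $X'_v=\gamma_vu$. Since $X^k_v$ lies on the ray of $q_v^k$, inequality (A.1) gives
$$\|X'_v-X^\star_v\|\le\theta\|X^k_v-X^\star_v\|.$$
Hence $\|X'-X^\star\|\le\theta g_k$. Ray monotonicity and Lemma A.2 complete the proof. ∎
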